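\documentclass{scrartcl}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vt}{\mathbf{v}^*}
\newcommand{\vh}{\widehat{\mathbf{v}}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\cmin}{C_{\min}}
\newcommand{\dmax}{D_{\max}}
\newcommand{\rhomin}{\rho_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Recovering Equilibria of Sparse Graphical Games: Counterexamples and a Short Proof of a Corrected Guarantee}
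\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Ghoshal and Honorio, according to which $\ell_1$-regularized logistic regression recovers the pure-strategy Nash equilibria (PSNE) of a linear influence game with $n$ players and in-degree $k$ from $\mathcal{O}(\mathrm{poly}(k)\log n)$ noisy joint actions. The theorem cannot be proved at full strength, because it is false. It fails for a two-player game, and there are games with $k=3$ that meet all of its hypotheses, with absolute constants, on which every method needs $\Omega(2^{n/3})$ samples. We then prove a corrected theorem for the same estimator, with the same conclusion and numerical constants. Three hypotheses change, and we show that two of the changes cannot be undone. The proof takes about a page and uses only convexity and scalar concentration inequalities.
\end{abstract}

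\section{Introduction and Related Work}
\label{sec:intro}

Graphical games \cite{kearns} describe large populations of strategic agents, each of whom responds to only a few others. In applications such as legislative voting \cite{irfan}, the choices of the agents are recorded but their payoffs are not. The stable outcomes of the game must then be inferred from behavior.

Honorio and Ortiz \cite{ho} gave a statistical model for this task and proposed fitting one logistic regression per player. Ghoshal and Honorio \cite[Theorem 1]{gh16} stated that the $\ell_1$-regularized version of this method recovers the PSNE set exactly from logarithmically many samples. Their argument, partly modeled on \cite{rwl}, combines two matrix Chernoff bounds, two nested Taylor expansions, and separate error estimates on and off the support. They later used the same outline for general noise distributions \cite{gh17} and for polymatrix games \cite{gh18}.

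Our aim was a simpler proof of that theorem. This aim cannot be met as posed: Theorem~\ref{thm:two} below refutes the statement, and Theorem~\ref{thm:lower} shows that no other estimator can rescue it. We know of no earlier report of this. What we prove instead is Theorem~\ref{thm:main}, in which the bias of the gradient, the payoff margin and the curvature condition are corrected. Its proof needs no matrix concentration and no bound on the largest eigenvalue of the scatter matrix, and it controls all coordinates of the error with one inequality. The corrected bias condition is a real restriction on the game, so we also give a guarantee for a slower method that applies to every sparse game (Theorem~\ref{thm:count}).

Several ingredients come from earlier work. The closest positive statement is \cite[Theorem 1]{gh18}, which already uses the true expected gradient as a parameter, together with a separation condition on payoffs. Our proof combines standard tools for the Lasso: the basic inequality \cite{brt}, shrinking the error along a segment \cite{vdg}, entrywise comparison of sample and population matrices \cite{vdgb}, and Bach's self-concordance bound for the logistic loss \cite{bach}. Our lower bound is a two-point argument, with players simulating logic gates as in \cite{dgp}. Exponential lower bounds that rest on nearly identical solution sets are known for colorings \cite{blanca} and CNF formulas \cite[Theorem 1.8]{feng}. The difficulty of detecting one missing equilibrium also appears in Honorio's analysis of maximum likelihood \cite{honorio}. Theorem~\ref{thm:count} adapts Valiant's elimination algorithm \cite{valiant}, as analyzed in \cite[Proposition 2.2]{feng}, to noisy samples.

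Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the model. Section~\ref{sec:results} states the published guarantee, refutes it, and proves the replacements. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

We keep the notation of \cite{gh16} where possible.

\subsection{Graphical Games}
Each of $n$ players chooses an action $x_i\in\{-1,+1\}$ and receives a payoff $u_i(\x)$. In a graphical game, $u_i$ depends only on $x_i$ and on the actions of the in-neighbors of $i$ in a directed graph. A joint action $\x$ is a PSNE if no player can strictly increase its payoff by changing its own action.

\subsection{Linear Influence Games}
A linear influence game (LIG) \cite{irfan,ho} has payoffs
\[
u_i(\x)=x_i\Bigl(\sum_{j\ne i}W_{ij}x_j-b_i\Bigr)=\vv_i^T\z_i(\x),
\qquad \vv_i=\bigl((W_{ij})_{j\neq i},-b_i\bigr),\quad \z_i(\x)=(x_i\x_{-i},x_i).
\]
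Changing $x_i$ negates $u_i$, so the PSNE set is $\{\x:\min_i u_i(\x)\ge0\}$. For each $i$, the map $\x\mapsto\z_i(\x)$ is a bijection of $\{-1,+1\}^n$.

\section{Problem Formulation}
\label{sec:problem}

The unknown LIG has parameters $\vt_i$ with supports $S_i$, where $|S_i|\le k$. Its PSNE set $\NE^*$ is neither empty nor the whole cube. We are given $m$ independent samples $\x^{(1)},\dots,\x^{(m)}$. With probability $q\in(|\NE^*|/2^n,1)$ a sample is uniform on $\NE^*$, and otherwise it is uniform on the complement. Equivalently, its law is
\begin{equation}
\label{eq:model}
p(\x)=\nu\,\frac{\mathbf{1}[\x\in\NE^*]}{|\NE^*|}+(1-\nu)\,2^{-n},
\qquad \nu=\frac{q-|\NE^*|/2^n}{1-|\NE^*|/2^n}\in(0,q).
\end{equation}
The task is to determine $\NE^*$ exactly, with failure probability at most $\delta\in(0,1)$. Throughout,
\[
\eps=\sqrt{\frac2m\log\frac{6n^2}{\delta}}.
\]

\section{Method and Results}
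\label{sec:results}

For $\lambda>0$, the estimator of \cite{ho,gh16} chooses, for each player,
\begin{equation}
\label{eq:est}
\vh_i\in\operatorname*{argmin}_{\vv\in\R^n}\ \ell_i(\vv)+\lambda\norm{\vv}_1,
\qquad \ell_i(\vv)=\frac1m\sum_{l=1}^m\log\bigl(1+e^{-\vv^T\z_i^{(l)}}\bigr),
\end{equation}
where $\z_i^{(l)}=\z_i(\x^{(l)})$. Let $\widehat{\NE}$ be the PSNE set of the resulting game. Our results hold for every choice of minimizers. We omit the index $i$ when the player is fixed. With $\sigma(t)=1/(1+e^{-t})$ and $\eta(t)=\sigma(t)\sigma(-t)\le1/4$,
\[
\nabla\ell(\vv)=-\frac1m\sum_l\sigma(-\vv^T\z^{(l)})\,\z^{(l)},
\qquad
\nabla^2\ell(\vv)=\frac1m\sum_l\eta(\vv^T\z^{(l)})\,\z^{(l)}(\z^{(l)})^T .
\]
Put $\HH^m=\nabla^2\ell(\vt)$ and $\HH^*=\E\HH^m$.

\subsection{Assumptions}

The two assumptions of \cite{gh16} are the following.

\begin{assumption}
\label{ass:eig}
There are constants $\cmin>0$ and $\dmax$ such that, for every player, $\lambda_{\min}(\HH^*_{SS})\ge\cmin$ and $\lambda_{\max}(\E\,\z_S\z_S^T)\le\dmax\le|S|$.
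\end{assumption}

\begin{assumption}
\label{ass:payoff}
The number $\rhomin=\min_{\x\in\NE^*}\min_iu_i(\x)$ exceeds $5\cmin/\dmax$.
\end{assumption}

Looking at diagonal entries shows that $\cmin\le1/4$ and $\dmax\ge1$. Under the uniform component of \eqref{eq:model} the mean of $\z\z^T$ is the identity, and $\eta(t)$ decreases in $|t|$. Hence, as in \cite{gh16},
\begin{equation}
\label{eq:apriori}
\HH^*\succeq(1-\nu)\,\eta(\norm{\vt}_1)\,\mathbf{I},
\qquad
\lambda_{\max}(\E\,\z_S\z_S^T)\le\nu|S|+1-\nu .
\end{equation}
We can now state the published guarantee.

\begin{claim}[Theorem 1 of \cite{gh16}]
Suppose Assumptions~\ref{ass:eig} and~\ref{ass:payoff} hold. Let $\kappa=\sigma(-\rhomin)$ and $K=\frac{5\cmin^2}{32k\dmax}-\nu\kappa$. If
\begin{gather}
\nu\kappa+\eps\le\lambda\le2K+\nu\kappa-\eps, \label{eq:oldwindow}\\
m\ge\max\Bigl\{\frac2{K^2}\log\frac{6n^2}\delta,\ \frac{2k}{\cmin}\log\frac{3kn}\delta,\ \frac{4k}{1-\nu}\log\frac{3kn}\delta\Bigr\}, \label{eq:oldm}
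\end{gather}
then $\widehat{\NE}=\NE^*$ with probability at least $1-\delta$.
\end{claim}

When $K>0$, condition \eqref{eq:oldm} gives $\eps\le K$, so $\lambda=K+\nu\kappa$ satisfies \eqref{eq:oldwindow}.

\subsection{Counterexamples}

In the first example the estimator creates a false equilibrium, however many samples it receives.

\begin{theorem}
\label{thm:two}
Let $n=2$ and $\NE^*=\{(+1,+1)\}$. For every $q\in(1/4,1)$, $m\ge1$ and $\lambda>0$,
\[
\Pr\bigl\{(-1,-1)\in\widehat{\NE}\bigr\}\ge(1-q^m)/3 .
\]
In particular, the Claim is false for the game $u_i(\x)=x_i$ with $\nu=0.01$ and $\delta=0.1$.
\end{theorem}

\begin{proof}
Let $N_{--},N_{+-},N_{-+}$ count the samples equal to each of the three non-equilibria. These counts are exchangeable, and they all vanish with probability $q^m$. So with probability at least $(1-q^m)/3$ we have $N_{--}\ge\max\{N_{+-},N_{-+},1\}$. Assume that this happens.

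Write the learned payoff of player 1 as $x_1(ax_2+c)$, and suppose $t=c-a>0$. Replace both $a$ and $c$ by their average. The penalty does not increase, and the loss on samples with $x_2=+1$ is unchanged. Let $f(t)=\log(1+e^{-t})$. Strict convexity gives $f(\pm t)>f(0)\mp t/2$, so the total loss on the other samples before the replacement is
\[
N_{+-}f(t)+N_{--}f(-t)>(N_{+-}+N_{--})f(0).
\]
The right side is their loss after the replacement, which contradicts optimality. Hence the learned payoff at $(-1,-1)$, namely $a-c$, is nonnegative. The same argument applies to player 2.

The game $u_i(\x)=x_i$ has this PSNE set, with $k=\dmax=\rhomin=1$ and $\cmin=\eta(1)\in(0.196,0.197)$. Both assumptions hold, and $K>0.006-\nu/2>0$. So the hypotheses of the Claim can be met for all large $m$. But $q=0.2575$, and the failure probability is at least $(1-q)/3>\delta$.
\end{proof}

The second example applies to every estimator. The Claim promises recovery from $\mathcal{O}(\log(n/\delta))$ samples for the games below.

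\begin{theorem}
\label{thm:lower}
Let $q=1/24000$, $d\ge8$ and $n=3d$. There are two LIGs satisfying Assumptions~\ref{ass:eig} and~\ref{ass:payoff}, with the same $\nu$ and with
\[
k=3,\qquad\cmin=1/25,\qquad\dmax=2,\qquad\rhomin=1,\qquad K\ge1/48000,
\]
such that every procedure using $m$ samples, on at least one of the two games, returns the correct PSNE set with probability at most $(1+m\nu2^{-d})/2$.
\end{theorem}

\begin{proof}
Call the actions of the players $a_j,a'_j,y_j$ for $1\le j\le d$. In the first game the payoffs are
\[
a_j(2a'_j-1),\qquad a'_j(2a_j-1),\qquad y_1(2a_1-1),\qquad y_j(y_{j-1}+a_j-1)\quad(j\ge2),
\]
where the first factor identifies the player. The equilibria are obtained by choosing $a_1,\dots,a_d$ freely and setting $a'_j=a_j$ and $y_j=\min\{a_1,\dots,a_j\}$. The second game differs only in the last payoff, which becomes $y_d(a_d-2)$ and forces $y_d=-1$. Each game thus has $2^d$ equilibria, and they share all but the one with $a_1=\dots=a_d=+1$.

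Since $2^d/2^n=4^{-d}<q$, the value of $q$ is admissible and gives the same $\nu$ in both games. Every player has $\norm{\vt}_1=3$ and $|S|\in\{2,3\}$. As $\eta(3)>0.045$ and $\nu<q$, the bounds \eqref{eq:apriori} give Assumption~\ref{ass:eig}. All payoffs are odd integers, and the first equals $1$ when $a_1=a_1'=+1$. Hence $\rhomin=1>1/10=5\cmin/\dmax$. Finally, $K=1/24000-\nu\kappa\ge1/48000$.

By \eqref{eq:model}, the two laws of a single sample are at total variation distance $\nu2^{-d}$. The laws of $m$ samples are therefore at distance at most $m\nu2^{-d}$. The correct answers differ, so the two success probabilities sum to at most $1+m\nu2^{-d}$.
\end{proof}

\begin{remark}[Where the published argument fails]
Let $t=(\vt)^T\z$. Since $\sigma(-t)=\frac12-\frac12\tanh(t/2)$,
\begin{equation}
\label{eq:bias}
\E\nabla\ell(\vt)=-\nu\,\E_{\NE^*}\bigl[\sigma(-t)\,\z\bigr]+\frac{1-\nu}2\,\E_{\mathrm{cube}}\bigl[\tanh(t/2)\,\z\bigr],
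\end{equation}
where the expectations on the right are uniform averages. Lemma 2 of \cite{gh16} bounds each coordinate by $\nu\kappa$, which accounts only for the first term. The second term need not vanish on $S$. In the game of Theorem~\ref{thm:two}, the last coordinate of \eqref{eq:bias} exceeds $0.22$, while $\nu\kappa<0.003$. Separately, the final step in \cite{gh16} argues only that $\NE^*\subseteq\widehat{\NE}$, and omits the reverse inclusion.
\end{remark}

\subsection{Theoretical Guarantees}

We make three changes to the Claim. The first two replace $\nu\kappa$ and $\rhomin$ by
\[
\beta=\frac43\max_i\norm{\E\nabla\ell_i(\vt_i)}_\infty,
\qquad
\rho=\min_{\x\in\{-1,+1\}^n}\Bigl|\min_iu_i(\x)\Bigr| .
\]
Thus every payoff at an equilibrium is at least $\rho$, and some payoff at each non-equilibrium is at most $-\rho$. Note that $\rho>0$ exactly when $\rhomin>0$. The third change extends the lower bound in Assumption~\ref{ass:eig} to vectors that are not supported on $S$, since $\vh$ need not be.

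\begin{assumption}
\label{ass:curv}
For every player and every $\h\in\R^n$, we have $\h^T\HH^*\h\ge\cmin\norm{\h_S}_2^2$, where $\cmin>0$.
\end{assumption}

By \eqref{eq:apriori}, this always holds with $\cmin=(1-\nu)\min_i\eta(\norm{\vt_i}_1)$, the explicit constant that \cite{gh16} provides for Assumption~\ref{ass:eig}. The proof of the corrected theorem has one probabilistic step and one deterministic step.

\subsubsection{Entries of the Finite Sample Gradient and Hessian}

We use two classical bounds on the probability that the average of $m$ independent copies of $X$ differs from $\E X$ by more than $\tau$ \cite[Chapter 2]{blm}. If $X$ lies in an interval of length $R$, Hoeffding's bound is $2\exp(-2m\tau^2/R^2)$. If $\operatorname{Var}X\le V$ and $|X-\E X|\le M$, Bernstein's bound is $2\exp(-m\tau^2/(2V+2M\tau/3))$.

\begin{lemma}
\label{lem:conc}
If $\eps\le1/8$, then with probability at least $1-\delta$ every player satisfies
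\begin{equation}
\label{eq:event}
\norm{\nabla\ell(\vt)}_\infty\le\tfrac34(\beta+\eps),
\qquad
\max_{j,j'}\,\bigl|\HH^m_{jj'}-\HH^*_{jj'}\bigr|\le\eps/3 .
\end{equation}
\end{lemma}

\begin{proof}
A gradient entry is an average of copies of $X=-\sigma(-t)z_j\in[-1,1]$, where $t=(\vt)^T\z$. We have $\E X^2\le\E\sigma(-t)\le1/2$, because $t$ is nonnegative on $\NE^*$ and symmetric under the uniform law. By Bernstein's bound, a deviation above $3\eps/4$ has probability at most
\[
2\exp\Bigl(-\frac{9m\eps^2}{16(1+\eps)}\Bigr)\le2e^{-m\eps^2/2}=\frac{\delta}{3n^2}.
\]
A Hessian entry is an average of variables in $[-1/4,1/4]$. By Hoeffding's bound, a deviation above $\eps/3$ has probability at most $2(\delta/(6n^2))^{16/9}\le\delta/(3n^3)$. Sum over the $n^2$ gradient entries and the $n^3$ Hessian entries.
\end{proof}

\subsubsection{Recovering the PSNE Set by Logistic Regression}

The next lemma bounds the whole error vector at once.

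\begin{lemma}
\label{lem:error}
If Assumption~\ref{ass:curv} and \eqref{eq:event} hold and $\lambda\ge\beta+\eps$, then
\[
r:=\min\bigl\{\norm{\vh-\vt}_1,\tfrac12\bigr\}\le\frac{16k(\lambda+\eps)}{3\cmin}.
\]
\end{lemma}

\begin{proof}
We may assume $\Delta=\vh-\vt\ne0$. Put $\h=r\Delta/\norm{\Delta}_1$ and $s=\norm{\h_S}_2$. By optimality, $-\nabla\ell(\vh)$ is a subgradient of $\lambda\norm{\cdot}_1$ at $\vh$. Since $\vt$ is supported on $S$, this gives
\[
\nabla\ell(\vh)^T\Delta\le\lambda\bigl(\norm{\vt}_1-\norm{\vh}_1\bigr)\le\lambda\bigl(2\norm{\Delta_S}_1-\norm{\Delta}_1\bigr).
\]
The point $\vt+\h$ lies on the segment from $\vt$ to $\vh$, and $\ell$ is convex. Therefore
\begin{equation}
\label{eq:upper}
\nabla\ell(\vt+\h)^T\h\le\nabla\ell(\vh)^T\h\le2\lambda\sqrt k\,s-\lambda r .
\end{equation}

For a lower bound, note that $|(\log\eta)'(t)|=|\tanh(t/2)|\le1$ and $|\h^T\z|\le1/2$. Hence $\nabla^2\ell(\vt+\theta\h)\succeq e^{-\theta/2}\HH^m\succeq(1-\theta/2)\HH^m$ for $\theta\in[0,1]$. Integrating over $\theta$, and then using \eqref{eq:event} and Assumption~\ref{ass:curv}, we get
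\begin{equation}
\label{eq:lower}
\nabla\ell(\vt+\h)^T\h\ge\nabla\ell(\vt)^T\h+\tfrac34\h^T\HH^m\h
\ge-\tfrac34\lambda r+\tfrac34\cmin s^2-\tfrac14\eps r^2 .
\end{equation}
Combine \eqref{eq:upper} with \eqref{eq:lower} and maximize over $s$:
\[
\tfrac14\,r(\lambda-\eps r)\le2\lambda\sqrt k\,s-\tfrac34\cmin s^2\le\frac{4k\lambda^2}{3\cmin}.
\]
Since $r\le1/2$ and $\eps\le\lambda$, we have $\lambda-\eps r\ge\lambda-\eps/2\ge\lambda^2/(\lambda+\eps)$, and the lemma follows.
\end{proof}

We can now prove the corrected guarantee.

\begin{theorem}
\label{thm:main}
Suppose $|S_i|\le k$ for all $i$, Assumption~\ref{ass:curv} holds, and
\begin{equation}
\label{eq:window}
\beta+\eps\le\lambda\le B-\eps,\qquad\text{where } B=\frac{\cmin\min\{\rho,1/2\}}{6k}.
\end{equation}
Then $\widehat{\NE}=\NE^*$ with probability at least $1-\delta$.

In particular, the Claim becomes true, with its numerical constants unchanged, if Assumption~\ref{ass:curv} is added and $\nu\kappa$ and $\rhomin$ are replaced throughout by $\beta$ and $\rho$.
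\end{theorem}

\begin{proof}
Condition \eqref{eq:window} forces $\rho>0$, so no support is empty. Thus $\cmin\le1/4$ and $\eps\le B<1/8$. By Lemmas~\ref{lem:conc} and~\ref{lem:error}, with probability at least $1-\delta$ every player has $r\le\frac89\min\{\rho,1/2\}$, and hence $\norm{\vh_i-\vt_i}_1=r<\rho$. Every learned payoff, at every joint action, then differs from the true one by less than $\rho$. So $\min_iu_i(\x)$ keeps its sign for every $\x$, which proves both inclusions.

For the last statement, the modified \eqref{eq:oldwindow} reads $\beta+\eps\le\lambda\le\frac{5\cmin^2}{16k\dmax}-\eps$. This implies \eqref{eq:window}, because
\[
\frac{\cmin}{16k}\cdot\frac{5\cmin}{\dmax}\le\frac{\cmin}{16k}\min\{\rho,5/4\}\le B. \qedhere
\]
\end{proof}

The following remarks describe the scope of the theorem.

\begin{remark}[Sample complexity]
If $\beta\le B/2$, then $\lambda=3B/4$ satisfies \eqref{eq:window} as soon as
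\[
m\ge\frac{32}{B^2}\log\frac{6n^2}\delta
=\mathcal{O}\Bigl(\frac{k^2}{\cmin^2\min\{\rho,1\}^2}\log\frac n\delta\Bigr).
\]
The condition on $\beta$ asks that the true parameters be nearly stationary for the expected logistic loss. This is restrictive, and it ties the scale of the payoffs to the noise level. Since the data depend on the game only through $\NE^*$, it is enough that some sparse LIG with the same PSNE set satisfies the hypotheses.
\end{remark}

\begin{remark}[The hypotheses can be met for every $k$]
Split the players into groups of size $k+1$. Set $W_{ij}=1/k$ for distinct members of a group, and set all other parameters to zero. A player in a unanimous group has payoff $1$. In a divided group, a player on a smallest side has payoff at most $-1/k$. So the equilibria are the joint actions in which each group is unanimous, and $\rho\ge1/k$.

Both terms of \eqref{eq:bias} vanish off $S$. The coordinates on $S$ are equal by symmetry, and their sum is
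\[
-\nu k\,\sigma(-1)+\tfrac{1-\nu}2\,\E\bigl[T\tanh\bigl(T/(2k)\bigr)\bigr],
\]
where $T$ is a sum of $k$ independent uniform signs. The expectation lies in $(0,1/2]$ and $\sigma(-1)>1/4$, so this sum vanishes at some $\nu\in(0,1/2)$ that depends only on $k$. For that $\nu$ we have $\beta=0$ and may take $\cmin=\eta(1)/2$. Hence $\mathcal{O}(k^4\log(n/\delta))$ samples suffice.
\end{remark}

\begin{remark}[Neither replacement can be undone]
The games of Theorem~\ref{thm:lower} have $\rho=1$ and, by \eqref{eq:apriori}, satisfy Assumption~\ref{ass:curv} with $\cmin=1/25$. So the corrected Claim fails if $\beta$ is changed back to $\nu\kappa$.

It also fails if $\rho$ is changed back to $\rhomin$. Let $n=2$, $q\in(1/4,1)$ and $2w=\log(3q/(1-q))$. Give both players the parameter $\vt=(w-\theta,w+\theta)$, where $0<\theta<w$. Then $\NE^*=\{(+1,+1)\}$ and $\rhomin=2w$. The probability that $x_1=+1$ given $x_2$ is exactly $\sigma(wx_2+w)$, and symmetrically for $x_2$. So the expected gradient vanishes at $(w,w)$, and $\beta\to0$ as $\theta\to0$. Take $k=\dmax=2$ and a positive $\cmin<\min\{(1-\nu)\eta(2w),4w/5\}$. All hypotheses can then be met for small $\theta$ and large $m$, yet by Theorem~\ref{thm:two} recovery fails with probability at least $(1-q)/3$.
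\end{remark}

\subsubsection{Recovering the PSNE Set of an Arbitrary Sparse Game}

The games of Theorem~\ref{thm:lower} are hard because a local configuration occurs in some equilibrium but in very few. We show that this is the only statistical obstacle. Assume $k<n$. A \emph{pattern} is an assignment of actions to some $k+1$ players. Its \emph{weight} is the fraction of equilibria that agree with it. Let $\alpha\ge1/|\NE^*|$ be the least nonzero weight; this is the resilience parameter of \cite{feng}. Let $P=(2n)^{k+1}$, which bounds the number of patterns, and let $\tau=\sqrt{\log(2P/\delta)/(2m)}$.

\begin{theorem}
\label{thm:count}
Mark each pattern whose frequency in the sample exceeds the smallest such frequency by at most $2\tau$. If $m>8(\nu\alpha)^{-2}\log(2P/\delta)$, then with probability at least $1-\delta$ the set $\NE^*$ consists exactly of the joint actions that agree with no marked pattern.
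\end{theorem}

\begin{proof}
An equilibrium agrees with no pattern of weight zero. A non-equilibrium agrees with one: restrict it to $k+1$ players that include a player with negative payoff and all of that player's in-neighbors. In particular, patterns of weight zero exist.

By \eqref{eq:model}, a pattern of weight $\pi$ has probability $p_0+\nu\pi$, where $p_0=(1-\nu)2^{-k-1}$. By Hoeffding's bound, with probability at least $1-\delta$ all frequencies are within $\tau$ of these values. The bound on $m$ says that $\nu\alpha>4\tau$. So patterns of weight zero have frequency in $[p_0-\tau,p_0+\tau]$, and all others have frequency above $p_0+3\tau$. The marked patterns are therefore exactly those of weight zero.
\end{proof}

This method uses $\mathcal{O}((\nu\alpha)^{-2}k\log(n/\delta))$ samples and assumes nothing about margins, curvature or bias. Theorem~\ref{thm:lower} shows that a factor of order $1/(\nu\alpha)$ is unavoidable in general. However, the running time $\mathcal{O}(mkP)$ is polynomial only for fixed $k$, and the output is a list of forbidden patterns rather than an LIG.

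\section{Conclusion}
\label{sec:conclusion}

Under the hypotheses of \cite{gh16}, exact recovery of the PSNE set can require exponentially many samples. Logistic regression does achieve a logarithmic sample size when its expected gradient at the true game is small and the payoff margin is two-sided, and a short convexity argument proves this. We do not know whether Assumption~\ref{ass:curv} can be dropped from the corrected Claim in favor of Assumption~\ref{ass:eig} alone. We also leave open whether the guarantee of Theorem~\ref{thm:count} can be attained for LIGs in time polynomial in $n$, $k$ and $1/(\nu\alpha)$.

\end{document}
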